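\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{When Is Silence Optimal?\\[0.2em]\large Feedback in First-Price Two-Stage Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a first-price auction with a Best and Final Offer (BAFO) stage, the two highest bidders may raise their binding initial bids after receiving feedback from the seller. We determine when the seller does best by saying nothing. There are $n\geq3$ bidders, bids are continuous, there is no reserve price, and private values have a smooth positive joint density on $[0,1]^n$. We assume that the one-stage auction has a smooth increasing equilibrium with strict incentives. This holds whenever values are independent, or symmetric and affiliated. We prove that this equilibrium maximizes revenue among all equilibria of all feedback rules if and only if values are independent, identically distributed and regular. In every other case, a rule that sends a private one-bit tip to at most one finalist has a perfect Bayesian equilibrium with strictly higher revenue. Thus, if any mechanism that always sells the good improves on the one-stage auction, then so does feedback alone.
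\end{abstract}

\noindent\emph{JEL classification:} D44, D82.

\section{Introduction}

This paper asks when feedback between the stages of an auction can raise revenue. Bidders first submit sealed, binding bids. The two highest are invited to a Best and Final Offer (BAFO) stage, where they may bid more, and the higher final bid wins and is paid. The seller chooses only what to tell the finalists about the first-stage bids.

\citet{AGTV} introduced this problem. With finitely many values and bids, they showed that maximal bidding is an equilibrium once there are enough bidders, and that fewer bidders suffice when less is disclosed. With continuous i.i.d.\ values, they showed that full disclosure admits no efficient symmetric pure equilibrium in which the runner-up never bids above his value. Their findings favor silence, and hence dropping a BAFO stage whose only purpose is competition. They also gave a discrete three-bidder example in which disclosure helps. This leaves open which distributions of values make silence optimal.

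We answer this question in the continuous model, for every $n\geq3$. Values are private and have a smooth positive joint density on $[0,1]^n$. The benchmark is a smooth increasing equilibrium of the one-stage auction with strict incentives (Assumption~\ref{ass}), which always exists for independent values and for symmetric affiliated values. Theorem~\ref{thm} states:
\begin{quote}
\emph{No feedback rule has an equilibrium that earns more than the benchmark if and only if values are independent, identically distributed and regular.}
\end{quote}
The ``if'' part follows from \citet{Myerson}. The contribution is the converse. Correlation of any sign, asymmetry of any size, or a single interval of decreasing virtual values makes feedback profitable. One bit is enough: the seller occasionally gives one finalist a private tip, and he responds by raising his bid slightly.

A seller who could choose payments and allocations would have familiar ways to exploit each of these features. Our seller can do neither. She learns about values only from bids, and she cannot force anyone to follow advice. In particular, a bidder can shade his first bid to influence the feedback and then raise it without being asked. In the one-stage equilibrium the first-order condition for such a raise holds with equality, so even rare feedback can upset the equilibrium.

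Two observations overcome this difficulty. First, a bidder who postpones a raise of size $s$ risks being eliminated by two rivals who bid in between, a loss of order $s^2$. Second, the seller can remove the remaining first-order gain by tipping the \emph{leader} when the race is close. A runner-up who raises a little on his own then often finds that his target has moved. Once these deviations are deterred, tips can serve as small charges that depend on the other bids, and as small changes in the allocation.

The theorem is qualitative. The rule we construct is tailored to the distribution and requires commitment, its gain may be small, and it may have other equilibria. We do not identify the best rule when silence fails.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:lemmas} proves two lemmas about the one-stage auction, and Section~\ref{sec:examples} gives two examples. The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} verifies Assumption~\ref{ass} in the standard models.

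\subsection{Motivation and Related Literature}

BAFO stages are widely used in procurement, and stronger competition is one of their stated aims; see the survey in \citet{AGTV}. Competing firms often differ in size and face related costs. Asymmetry and correlation are therefore central to the question of whether this aim can be met.

Two lines of work show that information about bids can help in particular settings. With symmetric affiliated values, the linkage principle of \citet{MW} favors revealing information. \citet{LY} apply it to hybrid formats such as the Anglo-Dutch auction of \citet{Klemperer}, whose finalists see the prices at which the others dropped out. \citet{PWZ} obtain the outcome of the English auction from two sealed-bid stages with a second-price rule. Our first example adapts this idea. With asymmetric bidders, letting one bidder match the best rival bid can sometimes benefit the auctioneer \citep{Lee}; see also \citet{BP}. Such a right changes the rules of the auction. We keep the rules fixed and treat correlation, asymmetry and irregularity together.

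\citet{KZ} and \citet{BBM} study first-price auctions in which the information given to bidders comes from a source that already knows something about their values. In our model it must be elicited through bids, and this is the main constraint. The idea of exploiting correlation through payments that depend on the rivals' reports is due to \citet{CM}.

Among recent papers, \citet{MPS} is the closest. They study a seller who can leak early bids to fast bidders, and find that committing to leak nothing is optimal for i.i.d.\ regular values. This parallels the easy half of our theorem. \citet{HPZ} study leakage that the designer does not control, and \citet{GMP} study the efficiency of sequential procurement with best and final offers. We know of no earlier characterization of the distributions for which silence is optimal.

\section{The Model}\label{sec:model}

There are $n\geq3$ risk-neutral bidders. Each knows his own value $v_i$. The joint density $f$ of the values is $C^\infty$ and strictly positive on the closed cube $[0,1]^n$. We write $f_i$ and $F_i$ for the marginals, and
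\[
\psi_i(v)=v-\frac{1-F_i(v)}{f_i(v)}
\]
for the virtual value. A marginal distribution is \emph{regular} if $\psi_i$ is nondecreasing.

The seller first commits to an \emph{information structure}, which maps each profile of first-stage bids to a distribution over private messages. Each bidder $i$ then bids $w_i\geq0$. The two highest bidders, the \emph{leader} and the \emph{runner-up}, proceed. Each finalist learns only that he has proceeded and what his own message is. He then submits a final bid $x_i\geq w_i$. The higher final bid wins and is paid. Ties are broken at random, and there is no reserve price.

\begin{definition}
A \emph{tip structure} is an information structure with two messages, ``tip'' and ``no tip'', in which at most one finalist is tipped.
\end{definition}

We describe first-stage strategies by their inverses. A \emph{schedule} $\xi=(\xi_1,\dots,\xi_n)$ consists of increasing homeomorphisms $\xi_i:[0,\bar b]\to[0,1]$ that are $C^2$ with $\xi_i'>0$ on $(0,\bar b]$. Type $\xi_i(b)$ of bidder $i$ bids $b$.

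Fix a schedule and a bidder $i$ with value $v$. Let $Y_1\geq Y_2$ be the two highest first-stage bids of his rivals. The \emph{mass} of an event is the integral of $f(v,v_{-i})$ over it. Masses are conditional probabilities multiplied by $f_i(v)$, and we scale interim payoffs in the same way. Let $G_i(b,v)$ be the mass of $\{Y_1<b\}$, and put
\[
\pi_i(b,v)=(v-b)G_i(b,v).
\]
For $w\leq y$, the mass of $\{Y_1\in dy,\ Y_2<w\}$ is $q_i(y,w,v)\,dy$, where
\[
q_i(y,w,v)=\sum_{j\neq i}\xi_j'(y)\int f\big(v,\xi_j(y),v_{-ij}\big)\,\ind\{v_k<\xi_k(w)\ \forall k\neq i,j\}\,dv_{-ij}.
\]
In particular, $\partial_bG_i(b,v)=q_i(b,b,v)$.

\begin{assumption}\label{ass}
The one-stage first-price auction has an equilibrium given by a schedule $\xi^0$ that is $C^\infty$ on $(0,\bar b^0]$. For every $i$ and $v>0$, the equilibrium bid $\beta_i^0(v)$ is the unique maximizer of $\pi_i^0(\cdot,v)$ on $[0,\bar b^0]$, and $\partial_b^2\pi_i^0(\beta_i^0(v),v)<0$.
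\end{assumption}

Appendix~\ref{app} shows that the assumption holds if values are independent, or symmetric and affiliated. It implies that $\xi_i^0(b)>b$ and
\begin{equation}\label{eq:foc}
(\xi_i^0(b)-b)\,q_i^0(b,b,\xi_i^0(b))=G_i^0(b,\xi_i^0(b))\qquad\text{for }0<b\leq\bar b^0.
\end{equation}
We fix such an equilibrium and denote its revenue by $R^0$. Bidding $\beta_i^0(v)$ in both stages is an equilibrium of the two-stage auction when the seller is silent, because a final bid $x$ can win only if $Y_1<x$. Under silence, changing one's bid is in fact weakly dominated \citep[Lemma 2 and Appendix C]{AGTV}. We say that \emph{silence is optimal} if no Bayes--Nash equilibrium under any information structure earns more than $R^0$.

For independent values we use two further facts. First, with $H_i=F_i\circ\xi_i$, condition \eqref{eq:foc} is equivalent to
\begin{equation}\label{eq:ode}
\frac{H_i'(b)}{H_i(b)}=\frac1{n-1}\sum_{k=1}^n\frac1{\xi_k(b)-b}-\frac1{\xi_i(b)-b}.
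\end{equation}
This is a smooth system of differential equations for $\xi$, with terminal condition $\xi_i(\bar b)=1$. If values are i.i.d., uniqueness of solutions makes $\xi^0$ symmetric. Second, in any Bayes--Nash equilibrium of a mechanism that always sells the good, revenue equals the expected virtual value of the winner minus the sum of the payoffs of the bidders' zero types \citep{Myerson}.

\section{Independence and Symmetry in Auctions Without Information}\label{sec:lemmas}

The proof of the theorem will show that feedback helps unless the one-stage equilibrium has two special properties. Here we show that the first property forces independence and the second forces symmetry.

Let $\sigma_i=\partial\log f/\partial v_i$. Given a schedule, let $W_i(v)$ be the set of rival values against which type $v$ of bidder $i$ bids highest. Let $Q_i(v)$ be its mass, and let $\bar\sigma_i(v)$ be the $f$-weighted average of $\sigma_i(v,\cdot)$ over it. Call bidder $i$ \emph{neutral} if, under $\xi^0$, the function $\sigma_i(v,\cdot)$ is constant on $W_i^0(v)$ for every $v\in(0,1)$.

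\begin{lemma}\label{lem:ind}
If all bidders are neutral, then values are independent.
\end{lemma}

\begin{proof}
We show by induction on $k$ that $\sigma_i=\bar\sigma_i^0(v_i)$ at every interior value profile where at most $k$ rivals bid strictly more than $i$. For $k=0$ this is neutrality.

For the induction step we may assume, by continuity, that all bids are distinct and that exactly $k$ rivals outbid $i$. Let $j$ be the lowest of them, and lower $v_j$ until his bid equals that of $i$. Along the way exactly $k-1$ bidders outbid $j$, and this remains true at nearby profiles. By the induction hypothesis $\sigma_j$ depends locally on $v_j$ alone, so $\partial_j\sigma_i=\partial_i\sigma_j=0$. Hence $\sigma_i$ is constant along the path. At its end only $k-1$ rivals strictly outbid $i$, so $\sigma_i=\bar\sigma_i^0(v_i)$.

Thus each $\sigma_i$ depends only on $v_i$, and $\log f$ is additively separable.
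\end{proof}

\begin{lemma}\label{lem:sym}
Suppose that values are independent and that $J(b)=\psi_i(\xi_i^0(b))$ is the same for all $i$. Then values are identically distributed.
\end{lemma}

\begin{proof}
We drop the superscript $0$ and compare bidders 1 and 2. Since $((1-H_i)\xi_i)'=-JH_i'$, we have $(1-H_i(b))\xi_i(b)=\int_b^{\bar b}JH_i'$. Consequently,
\begin{equation}\label{eq:diff}
(1-H_1(b))\big(\xi_1(b)-\xi_2(b)\big)=\int_b^{\bar b}\big(J(y)-\xi_2(b)\big)\big(H_1'(y)-H_2'(y)\big)\,dy.
\end{equation}
Also, by \eqref{eq:ode},
\begin{equation}\label{eq:ratio}
\Big(\log\frac{H_1}{H_2}\Big)'=\frac1{\xi_2-b}-\frac1{\xi_1-b},\qquad H_1(\bar b)=H_2(\bar b)=1.
\end{equation}
Let $b_0\leq\bar b$ be the smallest number such that $\xi_1=\xi_2$ on $[b_0,\bar b]$. By \eqref{eq:ratio}, $H_1=H_2$ on this interval as well.

Suppose that $b_0>0$. Take $b_1\in[b_0/2,b_0)$, and let $\Delta$ be the maximum of $|\xi_1-\xi_2|$ on $[b_1,b_0]$. Below, constants do not depend on $b_1$. By \eqref{eq:ratio}, $|H_1'-H_2'|\leq C\Delta$ on $[b_1,b_0]$. The functions $J$ and $\xi_2$ are Lipschitz on $[b_0/2,\bar b]$ and equal $1$ at $\bar b$, and $H_1'$ is bounded away from zero there. Hence $|J(y)-\xi_2(b)|\leq C(1-H_1(b))$ for $b_1\leq b\leq y$. Now \eqref{eq:diff} gives $\Delta\leq C^2(b_0-b_1)\Delta$. So $\Delta=0$ for $b_1$ close to $b_0$, a contradiction.

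Therefore $\xi_1=\xi_2$ and $H_1=H_2$ everywhere, which gives $F_1=F_2$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that the gain from feedback can be noticeable. The second shows why a different kind of feedback is needed in general. Neither is used in the proof.

\subsection{Correlated Values}

Let $n=3$, and let the values be uniform on $\{v\in[0,1]^3:\min_i v_i\geq\frac12\max_i v_i\}$. This density is not positive on the whole cube, but it allows exact computation. The rule below is a sealed-bid version of the hybrid auction in \citet{LY}.

\begin{claim}
Under silence there is an equilibrium with revenue $\frac45\E[\max_i v_i]$. If the seller announces the rejected bid, there is an equilibrium with revenue $\frac56\E[\max_i v_i]$.
\end{claim}

\begin{proof}
Under silence, suppose that the rivals bid $4/5$ of their values and that type $v$ bids $4t/5$. His chance of winning is proportional to $(t-v/2)^2$ for $v/2\leq t\leq v$, and to $t^2/2-v^2/4$ for $v\leq t\leq\min\{2v,1\}$. The derivative of his payoff in $t$ is proportional to $12(t-v/2)(v-t)$ on the first range and to $-(t-v)(6t+v)$ on the second. So $t=v$ is optimal.

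With the announcement, let type $v$ first bid $v/2$. If the rejected bid is $\ell/2$, he then bids $(v+\ell)/2$. Whatever his own first bid, a finalist learns exactly the lower rival value $\ell$. If $v\leq\ell$, he cannot win profitably. If $v>\ell$, the other finalist's value is uniform on $[\ell,\min\{2\ell,1\}]$, so $(v+\ell)/2$ is the best final bid. The first bid $v/2$ qualifies him exactly when $v>\ell$ and never constrains him. Hence this is an equilibrium. Given the highest value $v$, the mean of $\ell$ is $2v/3$, so the expected price is $5v/6$.
\end{proof}

\subsection{Independent Values}

Let the values be i.i.d.\ with density proportional to $(1+15v)^{-3/2}$. Then $\psi'(0)=-1/4$, so virtual values decrease on an interval. By revenue equivalence, no rule that keeps the auction efficient can earn more than $R^0$. The seller must sometimes make the lower value win.

She might tip the runner-up when he trails narrowly, so that he overtakes the leader. Informally, the trouble is that a bidder who receives no tip now fears being overtaken, which tempts him to raise his bid. If he does, the tip no longer has its intended effect. The next section restores his incentives by also tipping the leader.

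\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm}
Let $n\geq3$, let $f$ be smooth and positive on $[0,1]^n$, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If values are independent, identically distributed and regular, then silence is optimal.
\item[(ii)] Otherwise, there is a tip structure with a pure-strategy perfect Bayesian equilibrium whose revenue is strictly greater than $R^0$. In this equilibrium, every bidder with a positive value bids strictly below it in both stages.
\end{enumerate}
\end{theorem}

We first find profitable small changes to the auction, as if the seller could set payments freely. We then show that tips can reproduce these changes closely enough.

\subsection{Small Changes to the One-Stage Auction}

We allow a \emph{surcharge} $\gamma_i(b,v_{-i})$, which bidder $i$ pays when he wins with the bid $b$. Starting from $\xi^0$ and $\gamma=0$, we use three kinds of \emph{variations}, each with a small real parameter $t$.
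\begin{enumerate}
\item[(V1)] Add $t\varphi$ to one $\xi_i$, where $\varphi$ is smooth with compact support in $(0,\bar b^0)$.
\item[(V2)] Add $t\varphi(b,v_{-i})$ to one $\gamma_i$, where $\varphi$ is smooth and vanishes for $b$ outside a compact subset of $(0,\bar b^0)$.
\item[(V3)] (Only for independent values.) Move the top bid to $\bar b^0+t$. Let $\hat\xi^t$ solve \eqref{eq:ode} backward from $\hat\xi_i^t(\bar b^0+t)=1$, and add $\kappa\cdot(\hat\xi^t-\xi^0)$ to the schedule. Here $\kappa$ is a smooth function that equals $0$ to the left, and $1$ to the right, of a compact subinterval of $(0,\bar b^0)$.\footnote{We extend $f$ and $\xi^0$ smoothly a little beyond their upper endpoints. The solution $\hat\xi^t$ is needed only on an interval bounded away from $0$. There it exists for small $t$ and depends smoothly on $t$.}
\end{enumerate}
In each case we call the compact set the \emph{support} of the variation. A \emph{family} is a finite list of variations, at most one of them of kind (V3), applied together with a parameter vector $z$ near $0$. It yields a schedule $\xi^z$ and surcharges $\gamma^z$. Outside the supports, $\gamma^z$ vanishes and $\xi^z$ satisfies the first-order condition \eqref{eq:foc}.

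Let $\Gamma_i(b,v)=\int_{\{Y_1<b\}}\gamma_i^z(b,v_{-i})f(v,v_{-i})\,dv_{-i}$. Consider an auxiliary one-stage auction in which bidders follow $\xi^z$ and the winner pays $b+c_i(b)+\gamma_i^z(b,v_{-i})$. The charge $c_i$ vanishes near $0$ and is chosen to restore the first-order condition:
\begin{equation}\label{eq:aux}
\partial_b\big[\pi_i(b,v)-c_i(b)G_i(b,v)-\Gamma_i(b,v)\big]=0\qquad\text{at }v=\xi_i^z(b).
\end{equation}
This is a linear differential equation for $c_i$, and it is homogeneous outside the supports.

Let $\mathcal R(z)$ be the revenue of the auxiliary auction, and let $\tau_i(z)$ be the value of $c_i$ at the top bid. These functions are smooth, with $\mathcal R(0)=R^0$ and $\tau(0)=0$. Tips cannot collect a charge from a bidder who is sure to win, so we will need $\tau=0$.

\begin{proposition}\label{prop:onto}
\leavevmode
\begin{enumerate}
\item[(a)] If values are not i.i.d., there is a family for which the derivative of $(\mathcal R,\tau)$ at $0$ is onto $\R^{n+1}$.
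\item[(b)] If values are i.i.d., then for every open interval $O\subset(0,\bar b^0)$ there is a family supported in $O$ for which the derivative of $\tau$ at $0$ is onto $\R^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix one function $\kappa$, supported in $O$ in case (b). A dot denotes the derivative at $t=0$ along a variation. Suppose that
\begin{equation}\label{eq:rel}
\mu\dot{\mathcal R}-\sum_i\lambda_i\dot\tau_i=0
\end{equation}
for all variations. In case (b), take $\mu=0$ and use only variations supported in $O$. It suffices to show that $\mu$ and all $\lambda_i$ vanish, since finitely many variations then span the required space.

Let $U_i(v)$ be the payoff of type $v$ in the auxiliary auction. By \eqref{eq:aux}, $U_i'$ is the partial derivative of this payoff in $v$ at a fixed bid. Writing $\partial_if=\sigma_if$, we obtain
\begin{equation}\label{eq:env}
U_i'=Q_i+\bar\sigma_iU_i-\int_{W_i(v)}\gamma_i\,(\sigma_i-\bar\sigma_i)f\,dv_{-i},\qquad U_i(0)=0.
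\end{equation}
Moreover,
\begin{equation}\label{eq:account}
U_i(1)=f_i(1)\,(1-\bar b-\tau_i),\qquad \mathcal R=\E[\text{value of the winner}]-\sum_i\int_0^1U_i .
\end{equation}

\medskip\noindent\textbf{Bidders who are not neutral.}
If $i$ is not neutral, then $S(v)=\int_{W_i^0(v)}(\sigma_i-\bar\sigma_i^0)^2f\,dv_{-i}$ is positive on an open interval of values. Let $k$ be smooth with compact support in that interval. Apply (V2) with
\[
\varphi(b,v_{-i})=-\frac{k(v)}{S(v)}\big(\sigma_i(v,v_{-i})-\bar\sigma_i^0(v)\big),\qquad v=\xi_i^0(b).
\]
The allocation and the other bidders' payoffs do not change. By \eqref{eq:env}, $\dot U_i'=\bar\sigma_i^0\dot U_i+k$.

First take $k=g'-\bar\sigma_i^0g$, where $g\geq0$ is a nonzero bump function. Then $\dot U_i=g$, so $\dot\tau=0$ and $\dot{\mathcal R}=-\int g<0$. Hence $\mu=0$. Next take a nonzero $k\geq0$. Then $\dot U_i(1)>0$, so $\lambda_i=0$.

\medskip\noindent\textbf{Neutral bidders.}
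Under (V1) or (V3), the set $W_i(v)$ changes by a layer of thickness $O(t)$ along its boundary. If $i$ is neutral, $\sigma_i$ differs from $\bar\sigma_i^0$ by $O(t)$ on this layer. Hence $\bar\sigma_i$ does not change to first order, and \eqref{eq:env} gives
\[
\dot U_i(1)=\int_0^1\omega_i\dot Q_i\,dv,\qquad\text{where }\omega_i(v)=\exp\int_v^1\bar\sigma_i^0.
\]

If values are not independent, Lemma~\ref{lem:ind} provides a bidder who is not neutral, so $\mu=0$. In this case put $\chi_i=\lambda_i\omega_i/f_i(1)$, which is zero for every bidder who is not neutral.

If values are independent, all bidders are neutral and $\omega_i/f_i(1)=1/f_i$. Also, \eqref{eq:env} and an integration by parts show that $\mathcal R$ is the expected virtual value of the winner. In this case put $\chi_i=\mu\psi_i+\lambda_i/f_i$.

In both cases, let $X$ be the expectation of $\chi_i(v_i)$ evaluated at the winner $i$. By \eqref{eq:account}, relation \eqref{eq:rel} becomes
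\begin{equation}\label{eq:X}
\dot X=0\quad\text{for (V1)},\qquad\qquad \dot X+\sum_i\lambda_i=0\quad\text{for (V3)}.
\end{equation}

\medskip\noindent\textbf{Using the changes in the allocation.}
Put $\tilde\chi_i(b)=\chi_i(\xi_i^0(b))$. Let $p_{ij}(b)>0$ be the joint density with which $i$ and $j$ both bid $b$ while all others bid less. Applying (V1) to bidder $i$ changes the bid of type $\xi_i^0(b)$ at the rate $-\varphi(b)/(\xi_i^0)'(b)$. Hence
\[
\dot X=-\int\frac{\varphi}{(\xi_i^0)'}\sum_{j\neq i}p_{ij}\,(\tilde\chi_i-\tilde\chi_j)\,db .
\]
Since $\varphi$ is arbitrary, the sum vanishes for every $i$ and $b$ (for $b\in O$ in case (b)). Taking the bidder with the largest $\tilde\chi_i(b)$ shows that all the $\tilde\chi_i(b)$ are equal.

If values are not independent, one of the $\chi_i$ is identically zero. So all of them are, and $\lambda=0$.

Now let values be independent. In case (b), equality on $O$ forces the $\lambda_i$ to be equal. Thus, in both (a) and (b), the $\tilde\chi_i$ agree on all of $(0,\bar b^0]$. Under (V3) the winner changes with probability $O(t)$, and when he does, the value of $\chi$ changes by $O(t)$. Hence $\dot X=0$, and \eqref{eq:X} gives $\sum_i\lambda_i=0$. At the top bid, $\tilde\chi_i=\mu+\lambda_i/f_i(1)$, so all the $\lambda_i$ have the same sign. Therefore $\lambda=0$, which proves (b).

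In case (a) we are left with $\mu\,\psi_i\circ\xi_i^0=\mu\,\psi_j\circ\xi_j^0$ for all $i,j$. The values are not identically distributed, so Lemma~\ref{lem:sym} gives $\mu=0$.
\end{proof}

\subsection{Implementation by Tips}

Fix a family, and an interval $I=[a_0,a_1]\subset(0,\bar b^0)$ whose interior contains all its supports. Let $h(b)=(b-a_0)(a_1-b)$ on $I$, and $h=0$ elsewhere. For small $d,\varepsilon>0$, define
\[
T(b)=b+d\,h(b),\qquad \theta(b)=\frac{\varepsilon h(b)^3}{d},\qquad \xi_i(b)=\xi_i^z\big(b+\varepsilon h(b)^4\big).
\]
The map $T$ is an increasing bijection of $I$ and is the identity outside $I$. From now on, $G_i$, $q_i$, $\pi_i$ and $\Gamma_i$ refer to the schedule $\xi$.

\medskip\noindent\textbf{The strategies.}
Bidders follow $\xi$ in the first stage. A finalist who bid $w$ raises to $T(w)$ if he is tipped, and stays at $w$ otherwise.

\medskip\noindent\textbf{The tips.}
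Suppose that the leader $i$ bid $w$ and the runner-up bid $y\leq w$. The race is \emph{close} if $w<T(y)$. The seller tips at most one finalist, with the following probabilities:
\begin{align}
\text{runner-up:}\qquad&3\theta(y)\,\ind\{\text{close}\},\label{eq:tip2}\\
\text{leader:}\qquad&\frac{c_i(w)+\gamma_i^z(w,v_{-i})}{d\,h(w)}+M\theta(y)\,\ind\{\text{close}\}.\label{eq:tip1}
\end{align}
She reads $v_{-i}$ off the other bids using $\xi$. The fraction is taken to be $0$ when $h(w)=0$. The constant $M$, and the functions $c_i$, which will vanish outside $I$, are chosen below.

The fraction in \eqref{eq:tip1} makes the leader pay an extra $c_i+\gamma_i^z$ on average. The tips \eqref{eq:tip2} give a tipped bidder a reason to obey, since he may be just behind. The term with $M$ deters raises by bidders who are not tipped.

\begin{proposition}\label{prop:tips}
Suppose that $D\tau(0)$ is onto $\R^n$, and let $D\tau(0)\hat z=0$. There is an $M$ with the following property. For all sufficiently small $\eta,d>0$, and then all sufficiently small $\varepsilon>0$, one can choose $z=O(\varepsilon)$ and the functions $c_i$ so that \eqref{eq:tip2}--\eqref{eq:tip1} is a tip structure and the strategies above are played in a perfect Bayesian equilibrium. Its revenue is
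\begin{equation}\label{eq:revenue}
R^0+\varepsilon\big(\eta\,D\mathcal R(0)\hat z+O(d)\big)+o(\varepsilon).
\end{equation}
The term $O(d)$ is uniform in $\eta$, and $o(\varepsilon)$ refers to fixed $\eta$ and $d$.
\end{proposition}

\begin{proof}
The constant $M$ is specified in Step 4 and depends only on $f$, $\xi^0$ and $I$. Constants denoted by $C$ may depend on $M$, the family and $\hat z$, but not on $\eta$, $d$ or $\varepsilon$.

\medskip\noindent\textbf{Step 1: The first-order conditions.}
Suppose that type $v$ of bidder $i$ bids $w\leq\bar b$ and then obeys. His payoff is
\[
\Pi_i(w,v)=\pi_i(w,v)+K_i(w,v),\qquad K_i=-c_iG_i-\Gamma_i+E_i,
\]
where $E_i$ collects the effects of the tips that are sent only in close races:
\begin{align*}
E_i(w,v)={}&3\theta(w)\,(v-T(w))\int_w^{T(w)}q_i(y,w,v)\,dy\\
&-\big[3(v-w)+Md\,h(w)\big]\int_{T^{-1}(w)}^w\theta(y)\,q_i(y,y,v)\,dy.
\end{align*}
The first line is the gain from overtaking. The second is the loss from being overtaken, together with the cost of raising while narrowly ahead.

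These effects nearly cancel. For $w\in I$ we claim that
\begin{equation}\label{eq:E}
E_i(w,v)=\varepsilon d\,h(w)^4\,e_i(w,v,z,\varepsilon,d),
\end{equation}
where $e_i$ is smooth, including at $d=0$. Since $h$ is quadratic on $I$,
\[
h(w+s\,h(w))=h(w)\big(1+s\,h'(w)-s^2h(w)\big).
\]
By this identity and the implicit function theorem, $T^{-1}(w)=w-d\,h(w)k(w,d)$ for a smooth function $k$ with $k(w,0)=1$. Rescale both integrals to $[0,1]$. Each of the two terms of $E_i$ becomes $\varepsilon h(w)^4$ times a smooth function, and at $d=0$ both functions equal $3(v-w)q_i(w,w,v)$. Their difference is therefore divisible by $d$, which proves \eqref{eq:E}. The same identity shows that $\theta(y)\leq2\theta(w)$ on $[T^{-1}(w),w]$ when $d$ is small.

Write $c_i=\varepsilon h^4+u_i$. Let $\pi_i^z$ be the one-stage payoff under $\xi^z$. Then $\pi_i(w,v)-\varepsilon h(w)^4G_i(w,v)=\pi_i^z(w+\varepsilon h(w)^4,v)$. So the condition $\partial_w\Pi_i(b,\xi_i(b))=0$ reads
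\begin{equation}\label{eq:u}
G_i(b,\xi_i(b))\,u_i'(b)+q_i(b,b,\xi_i(b))\,u_i(b)=\rho_i(b),
\end{equation}
where $\rho_i(b)$ is the value at $(w,v)=(b,\xi_i(b))$ of
\[
\partial_w\big[\pi_i^z(w+\varepsilon h(w)^4,v)-\Gamma_i(w,v)+E_i(w,v)\big].
\]
The contributions of the first two terms vanish when $z=0$. For small $z$ and $\varepsilon$, they also vanish outside a fixed compact subset of the interior of $I$. Together with \eqref{eq:E}, this gives
\begin{equation}\label{eq:rho}
|\rho_i|\leq C(|z|+\varepsilon d)\,h^3,\qquad |\rho_i'|\leq C(|z|+\varepsilon d)\,h^2.
\end{equation}

Solve \eqref{eq:u} with $u_i=0$ on $[0,a_0]$, and let $\Phi(z,\varepsilon,d)$ be the vector of the values of the $u_i$ at the top bid. The map $\Phi$ is smooth, $\Phi(z,0,d)=\tau(z)$, and $\Phi(0,\varepsilon,d)=O(\varepsilon d)$. Choose an $n$-dimensional subspace on which $D\tau(0)$ is invertible. For fixed $\eta$ and $d$, the implicit function theorem gives a smooth curve $\zeta(\varepsilon)$ in this subspace with
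\[
\zeta(0)=0,\qquad\Phi\big(\varepsilon\eta\hat z+\zeta(\varepsilon),\varepsilon,d\big)=0.
\]
Since $D\tau(0)\hat z=0$, we have $D\tau(0)\zeta'(0)=-\partial_\varepsilon\Phi(0,0,d)=O(d)$. We take
\begin{equation}\label{eq:z}
z=\varepsilon\eta\hat z+\zeta(\varepsilon)=\varepsilon\big(\eta\hat z+O(d)\big)+o(\varepsilon).
\end{equation}

Equation \eqref{eq:u} is homogeneous above $a_1$, so $\Phi=0$ implies that $u_i$ vanishes there. Thus $u_i$ is zero at both ends of $I$. Integrating \eqref{eq:u} from the nearer end and using \eqref{eq:rho}, we obtain for small $\varepsilon$
\[
|u_i|\leq C(\eta+d)\varepsilon h^4,\qquad|u_i'|\leq C\varepsilon h^3,\qquad|u_i''|\leq C\varepsilon h^2.
\]
Also $|\gamma_i^z|\leq C(\eta+d)\varepsilon h^4$, because its support is interior to $I$.

For small $\eta$ and $d$, the fraction in \eqref{eq:tip1} therefore lies between $\theta(w)/2$ and $3\theta(w)/2$. For small $\varepsilon$, the two probabilities sum to at most one, so they define a tip structure. Moreover, $K_i$ is $C^2$ in $w$, and for small $d$,
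\begin{equation}\label{eq:K}
|\partial_wK_i|\leq C\varepsilon h^3=Cd\,\theta\leq\theta,\qquad|\partial_w^2K_i|\leq C\varepsilon.
\end{equation}

\medskip\noindent\textbf{Step 2: Distant deviations.}
Fix a bidder and drop his index. A deviation consists of a first bid $w$, a final bid $x\geq w$ after no tip, and a final bid after a tip. Bids above $\bar b$ do no better than $\bar b$, so we ignore them.

A type $v\leq a_0$ can profit only with $w\leq x\leq a_0$. Bids in this range are never tipped, and $\xi=\xi^0$ there. His payoff is thus at most $\pi^0(x,v)$, so he has no profitable deviation.

Now let $v\in[a_0,1]$. As $\varepsilon\to0$, the probability of a tip tends to zero. The payoff from a deviation converges uniformly to $(v-x)$ times the mass of $\{Y_2<w,\ Y_1<x\}$ under $\xi^0$. This limit is continuous, and by Assumption~\ref{ass} its unique maximizer is $w=x=\beta^0(v)$. By compactness, for any fixed $\delta>0$ and all small $\varepsilon$, it suffices to consider $w$ and $x$ in the \emph{window}
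\[
[\beta^0(v)-\delta,\ \beta^0(v)+\delta]\cap[0,\bar b].
\]

Let $B(w,x)$ be the mass of $\{w<Y_2\leq Y_1<x\}$. We can choose $\delta,m>0$, depending only on $f$, $\xi^0$ and $I$, such that the following hold for all $v\in[a_0,1]$, all $w\leq x$ in the window, and all small $z$ and $\varepsilon$:
\begin{gather}
v-x\geq m,\qquad G(w,v)\geq m,\qquad q(x,w,v)\geq m,\qquad \partial_w^2\pi(w,v)\leq-m,\label{eq:w1}\\
(v-w)\,q(w,w,v)\geq\tfrac34G(w,v),\qquad B(w,x)\geq m(x-w)^2.\label{eq:w2}
\end{gather}
These follow by compactness from Assumption~\ref{ass}, equation \eqref{eq:foc} and the positivity of $f$. The last inequality uses $n\geq3$.

\medskip\noindent\textbf{Step 3: A tipped bidder obeys.}
Let $w$ lie in the window and in the interior of $I$. Let $L$ be the mass of the event that the bidder leads and is tipped. Then
\[
L\leq\theta(w)\big(\tfrac32G(w,v)+Cd\big).
\]
When he is tipped, his rival is not, and so stays at his first bid. A final bid $x'\in[w,T(w)]$ therefore earns
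\[
(v-x')\Big(L+3\theta(w)\int_w^{x'}q(y,w,v)\,dy\Big).
\]
By \eqref{eq:w1} and \eqref{eq:w2}, the derivative in $x'$ is at least
\[
\theta(w)\big(3(v-w)q(w,w,v)-\tfrac32G(w,v)-Cd\big)\geq\theta(w)\big(\tfrac34m-Cd\big),
\]
which is positive for small $d$. The bid $T(w)$ wins for sure after a tip, so bidding more is wasteful. Hence $T(w)$ is optimal.

\medskip\noindent\textbf{Step 4: Raising without a tip is no better than bidding more at the start.}
Let $w\leq x$ lie in the window. Let $P(x)$ be the mass of the event that the bidder is a finalist, is not tipped, and faces a final bid below $x$. Put
\[
A=\int_w^xq(y,w,v)\,dy\geq m(x-w).
\]
Provided that $d$ is small and $Md\leq1$, there is a constant $C_0$, depending only on $f$, $\xi^0$ and $I$, such that
\begin{align}
P(w)&\geq G(w,v)-C_0\theta(w),\label{eq:P1}\\
P(x)-P(w)&\leq\big(1-M\theta(w)\ind\{x\leq T(w)\}\big)A+C_0\theta(w)(x-w).\label{eq:P2}
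\end{align}
For \eqref{eq:P1}, note that a leader's event $\{Y_1<w\}$ loses only the mass on which one of the finalists is tipped.

For \eqref{eq:P2}, a final bid between $w$ and $x$ can come from two kinds of rival. The first is a leader with $Y_1\in(w,x)$, and this event has mass $A$. If $x\leq T(w)$, the race is close. Such a leader is then tipped with probability at least $M\theta(w)$, in which case he bids $T(Y_1)>T(w)\geq x$. The second is a tipped runner-up with $T(Y_1)\in(w,x)$. His first bid lies in an interval of length at most $2(x-w)$, and he is tipped with probability at most $6\theta(w)$. This proves \eqref{eq:P2}.

Set $M=(2C_0+1)/m^2$. By Step 3, the payoff from the deviation is at most
\[
V=\Pi(w,v)+(v-x)\big(P(x)-P(w)\big)-(x-w)P(w).
\]
Since $G(x,v)-G(w,v)=A+B(w,x)$, we have
\[
(v-x)A-(x-w)G(w,v)=\pi(x,v)-\pi(w,v)-(v-x)B(w,x).
\]
By \eqref{eq:K}, $K(w,v)-K(x,v)\leq\theta(w)(x-w)+C\varepsilon(x-w)^2$. Combining these facts with \eqref{eq:w1}--\eqref{eq:P2} yields
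\begin{equation}\label{eq:key}
V\leq\Pi(x,v)-(m^2-C\varepsilon)(x-w)^2+(2C_0+1)\,\theta(w)(x-w)\,\ind\{x>T(w)\}.
\end{equation}
If $x>T(w)$, then $x-w>d\,h(w)$, so $\theta(w)\leq\varepsilon(x-w)/d^2$. For fixed $d$ and small $\varepsilon$, \eqref{eq:key} therefore gives $V\leq\Pi(x,v)$.

\medskip\noindent\textbf{Step 5: Equilibrium.}
By \eqref{eq:w1} and \eqref{eq:K}, the function $\Pi(\cdot,v)$ is strictly concave on the window. The prescribed bid lies in the window, and by Step 1 the derivative vanishes there. So the prescribed bid maximizes $\Pi(\cdot,v)$ on the window. With Steps 2--4, this rules out every deviation.

After any positive first bid, every message that the bidder can receive has positive probability. Bayes' rule therefore determines his beliefs. The rival's final bid has no atoms, so a best final bid exists, and we prescribe it after the bidder's own deviations. A bidder who reaches the final stage with the bid $0$ may hold any belief that admits a best reply, and plays that reply. This gives a perfect Bayesian equilibrium.

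\medskip\noindent\textbf{Step 6: Revenue.}
A close race with both bids in $I$ has probability $O(d)$. The tips that are sent only in close races thus have total probability $O(\varepsilon)$. Each changes the price by at most $d$, so together they contribute $O(\varepsilon d)$.

The rest of the revenue is
\[
\tilde R(z,\varepsilon,d)=\E\big[w+\varepsilon h(w)^4+u_i(w)+\gamma_i^z(w,v_{-i})\big],
\]
where $i$ is the leader and $w$ is his bid. Defining $u_i$ by \eqref{eq:u} for all small parameters makes $\tilde R$ a smooth function, with $\tilde R(z,0,d)=\mathcal R(z)$. When $z=0$, the quantity $w+\varepsilon h(w)^4$ is the highest bid under $\xi^0$, and $u_i=O(\varepsilon d)$. Hence $\tilde R(0,\varepsilon,d)=R^0+O(\varepsilon d)$. Substituting \eqref{eq:z} gives \eqref{eq:revenue}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
(i) Under any information structure the good is always sold, and a bidder can secure a nonnegative payoff by bidding $0$. By Myerson's formula, revenue is at most $\E[\max_i\psi(v_i)]$. The equilibrium $\xi^0$ is symmetric and $\psi$ is nondecreasing, so $R^0$ equals this bound.

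(ii) We distinguish two cases.

\medskip\noindent\textbf{Case 1: Values are not i.i.d.}
Proposition~\ref{prop:onto}(a) gives a family with $D\tau(0)$ onto, and a vector $\hat z$ with $D\tau(0)\hat z=0$ and $D\mathcal R(0)\hat z=1$. Choose $I$ containing the supports in its interior, and apply Proposition~\ref{prop:tips}. Fix a small $\eta$, and then take $d$ so small that $\eta+O(d)>0$ in \eqref{eq:revenue}. Revenue exceeds $R^0$ for all small $\varepsilon$.

\medskip\noindent\textbf{Case 2: Values are i.i.d.\ but not regular.}
There is an interval $I\subset(0,\bar b^0)$ on which $J=\psi\circ\xi_1^0$ is strictly decreasing. By Proposition~\ref{prop:onto}(b), there is a family supported in the interior of $I$ with $D\tau(0)$ onto. Apply Proposition~\ref{prop:tips} with $\hat z=0$ and a fixed small $d$. Zero types earn nothing, so revenue is the expected virtual value of the winner.

The first-stage strategies differ from the symmetric strategy $\beta^0$ by $O(\varepsilon)$, and only at bids above $a_0$. So the leader fails to have the highest value with probability $O(\varepsilon)$, and in that event his value falls short by $O(\varepsilon)$. His expected virtual value is therefore $R^0+O(\varepsilon^2)$.

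The leader loses exactly when the runner-up is tipped. These tips add
\[
\frac{3\varepsilon}{d}\,\E\Big[h(y)^3\,\ind\{y<w<T(y)\}\,\big(J(y)-J(w)\big)\Big]+o(\varepsilon)
\]
to the expected virtual value of the winner, where $w>y$ are the two highest bids under $\xi^0$. In a close race both bids lie in $I$, so the expectation is strictly positive. Revenue again exceeds $R^0$ for all small $\varepsilon$.

\medskip
In both cases, $\xi_i^0(b)-b$ is bounded away from zero on $[a_0,\bar b^0]$, and nothing changes below $a_0$. So for small $d$ and $\varepsilon$, all positive types bid strictly below their values in both stages.
\end{proof}

The bound in part (i) applies to every Bayesian incentive-compatible, interim individually rational mechanism that always sells the good. This gives the following corollary.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}, the following statements are equivalent.
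\begin{enumerate}
\item Some Bayesian incentive-compatible, interim individually rational mechanism that always sells the good earns more than $R^0$.
\item Some information structure has an equilibrium that earns more than $R^0$.
\item Some tip structure has a perfect Bayesian equilibrium that earns more than $R^0$.
\item Values are dependent, or not identically distributed, or not regular.
\end{enumerate}
In particular, the equivalence holds for every $n\geq3$ and every smooth positive density on $[0,1]^n$ that is independent, or symmetric and affiliated.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

We asked when a seller who runs a BAFO stage should remain silent. Under our smoothness assumptions, she should do so exactly when the one-stage auction is already optimal among all mechanisms that always sell. In every other case the second stage has value as a competitive device, even though bidders know their own values and the rules of the auction stay fixed.

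This holds for every $n\geq3$, and it does not conflict with the results of \citet{AGTV} for many bidders. With a fixed finite set of bids, enough competition pushes every bidder to the highest bid below his value, and feedback has nothing left to add. With continuous bids, some room always remains.

Several questions are open. We do not know the largest gain that feedback can deliver, or whether an improvement can be guaranteed in every equilibrium. We also do not know whether public messages always suffice, since our construction hides each tip from the other finalist. Finally, the proof relies on the quadratic risk of elimination in \eqref{eq:w2}. It therefore does not cover auctions with only two bidders, or with more than two finalists.

\begin{thebibliography}{99}

\bibitem[Ashkenazi-Golan et~al.(2021)]{AGTV}
G. Ashkenazi-Golan, Y. Tsodikovich, and Y. Viossat. I want to tell you? Maximizing revenue in first-price two-stage auctions. arXiv:2104.09942, 2021. Published in \emph{Economic Theory}, 2023.

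\bibitem[Bergemann et~al.(2017)]{BBM}
D. Bergemann, B. Brooks, and S. Morris. First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica}, 85(1):107--143, 2017.

\bibitem[Burguet and Perry(2009)]{BP}
R. Burguet and M. K. Perry. Preferred suppliers in auction markets. \emph{RAND Journal of Economics}, 40(2):283--295, 2009.

\bibitem[Cr\'emer and McLean(1988)]{CM}
J. Cr\'emer and R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56(6):1247--1257, 1988.

\bibitem[Gkatzelis et~al.(2025)]{GMP}
V. Gkatzelis, R. P. McAfee, and R. Paes Leme. Procurement auctions with best and final offers. arXiv:2503.10910, 2025.

\bibitem[H\"afner et~al.(2025)]{HPZ}
S. H\"afner, M. Pycia, and H. Zeng. Mechanism design with information leakage. arXiv:2511.00715, 2025.

\bibitem[Kaplan and Zamir(2000)]{KZ}
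T. R. Kaplan and S. Zamir. The strategic use of seller information in private-value auctions. Discussion paper, Center for the Study of Rationality, Hebrew University of Jerusalem, 2000.

\bibitem[Klemperer(1998)]{Klemperer}
P. Klemperer. Auctions with almost common values: The ``wallet game'' and its applications. \emph{European Economic Review}, 42:757--769, 1998.

\bibitem[Lebrun(1999)]{Lebrun}
B. Lebrun. First price auctions in the asymmetric $N$ bidder case. \emph{International Economic Review}, 40(1):125--142, 1999.

\bibitem[Lee(2008)]{Lee}
J.-S. Lee. Favoritism in asymmetric procurement auctions. \emph{International Journal of Industrial Organization}, 26(6):1407--1424, 2008.

\bibitem[Levin and Ye(2008)]{LY}
D. Levin and L. Ye. Hybrid auctions revisited. \emph{Economics Letters}, 99(3):591--594, 2008.

\bibitem[Mazorra et~al.(2026)]{MPS}
B. Mazorra, M. Pan, and C. Schlegel. Competing auctions in intermediated markets. arXiv:2606.06633, 2026.

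\bibitem[Milgrom and Weber(1982)]{MW}
P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. \emph{Econometrica}, 50(5):1089--1122, 1982.

\bibitem[Myerson(1981)]{Myerson}
R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Perry et~al.(2000)]{PWZ}
M. Perry, E. Wolfstetter, and S. Zamir. A sealed-bid auction that matches the English auction. \emph{Games and Economic Behavior}, 33(2):265--273, 2000.

\end{thebibliography}

\appendix
\section{The One-Stage Equilibrium in the Standard Models}\label{app}

\begin{proposition}
Let $f$ be smooth and positive on $[0,1]^n$. Assumption~\ref{ass} holds if values are independent, or if they are symmetric and affiliated.
\end{proposition}

\begin{proof}
\textbf{Independent values.}
\citet{Lebrun} shows that the one-stage auction has an equilibrium whose inverse bid functions are continuous and strictly increasing on a common interval $[0,\bar b]$. They satisfy $\xi_i(0)=0$ and $\xi_i(\bar b)=1$, and on $(0,\bar b]$ they satisfy $\xi_i(b)>b$ and solve \eqref{eq:ode}. They are therefore smooth on $(0,\bar b]$.

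We check that $\xi_i'>0$. Put $s_k=1/(\xi_k-b)$ and $y_k=H_k'/H_k\geq0$. By \eqref{eq:ode},
\[
(n-1)y_i=\sum_{k\neq i}s_k-(n-2)s_i .
\]
At $\bar b$ all the $s_k$ are equal, so $y_i>0$ there. Suppose that $y_i=0$ at an interior point. At that point $s_i-s_k=y_k\geq0$ and $\sum_{k\neq i}s_k=(n-2)s_i$, so $\sum_{k\neq i}s_k^2\leq(n-2)s_i^2$. Also $\sum_{k\neq i}y_k=s_i>0$, so some $\xi_k'$ is positive. Since $s_k'=s_k^2(1-\xi_k')$ and $\xi_i'=0$, we get
\[
(n-1)y_i'=\sum_{k\neq i}s_k^2(1-\xi_k')-(n-2)s_i^2<0.
\]
This is impossible at an interior minimum of $y_i$.

Finally, independence and \eqref{eq:foc} give $\partial_b\pi_i(b,v)=q_i(b,b,v)\,(v-\xi_i(b))$. Hence the equilibrium bid is the unique maximizer, and the second derivative there is $-q_i\xi_i'<0$.

\medskip\noindent\textbf{Symmetric affiliated values.}
Let $r(t,v)$ be the reverse hazard rate at $t$ of the highest rival value, given that one's own value is $v$. \citet{MW} show that $r$ is nondecreasing in $v$, and that there is a symmetric equilibrium with $\beta(0)=0$, $\beta(t)<t$ for $t>0$, and
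\[
\beta'(t)=(t-\beta(t))\,r(t,t).
\]
Thus $\beta$ is smooth with $\beta'>0$ on $(0,1]$.

If type $v$ bids $\beta(t)$, the derivative of his payoff in $t$ is the mass of winning multiplied by
\[
(v-\beta(t))\,r(t,v)-(t-\beta(t))\,r(t,t).
\]
This expression is at least $(v-t)r(t,t)$ when $t<v$. It is at most $(v-t)r(t,t)$ when $\beta(t)\leq v<t$, and it is negative when $v<\beta(t)$. Hence $t=v$ is the unique maximizer, and the second derivative there is strictly negative.
\end{proof}

\end{document}
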